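\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}

\begin{document}

\title{A Short Proof of Nacu's Theorem on\\ Partially Exchangeable Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The increments of a partition of $\{1,\ldots,n\}$ indicate which elements are the least in their blocks. Nacu proved that the law of a partially exchangeable random partition is determined by the law of its increments. We give a short proof, based on one observation: for each number of blocks, the probabilities of the increment sequences are the values of a multivariate distribution function, whose point masses are the probabilities of the partitions. The same observation gives an explicit inversion formula, and identifies the laws that the increments of a partially exchangeable partition can have.
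\end{abstract}

\section{Introduction}

Pitman~\cite{P1} introduced partial exchangeability as a weakening of Kingman's exchangeability for random partitions; the lecture notes~\cite{P2} give the background. Throughout, $[n]=\{1,\ldots,n\}$, and the blocks $A_1,\ldots,A_k$ of a partition are numbered so that $\min A_1<\cdots<\min A_k$. A {\it composition} of $n$ is a sequence of positive integers with sum $n$.

\begin{Definition}
A random partition $\Pi_n$ of $[n]$ is {\bf partially exchangeable} if there is a function $p$ on the compositions of $n$ such that
\[
P(\Pi_n=\{A_1,\ldots,A_k\})=p(|A_1|,\ldots,|A_k|)
\]
for every partition of $[n]$. It is {\bf exchangeable} if, in addition, $p$ is symmetric; equivalently, if its law is invariant under permutations of $[n]$.
\end{Definition}

\begin{Definition}
The {\bf increments} of a partition $\{A_1,\ldots,A_k\}$ of $[n]$ form the binary sequence $X=(X_1,\ldots,X_n)$ with ones in positions $\min A_1,\ldots,\min A_k$ and zeros elsewhere.
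\end{Definition}

A zero tells us that an element joins an earlier block, but not which one. Nacu~\cite{N} showed that, under partial exchangeability, no information about the law is lost.

\begin{Theorem}[Nacu]\label{main}
For every $n\ge1$, two partially exchangeable random partitions of $[n]$ whose increments have the same law are equal in law.
\end{Theorem}

The proof in~\cite{N} encodes the increments as a composition, compares it with the block sizes in the dominance order, and passes to the lexicographic order to obtain a triangular linear system. Gnedin~\cite{G} gave another argument for partitions of the positive integers, using a representation of de Finetti type.

We show that the law of the increments {\it is} a distribution function. Theorem~\ref{main} then says only that a measure on a finite grid is determined by its distribution function. No ordering of compositions, matrix, induction or representation theorem is needed. The way we list the partitions with given increments comes from~\cite{N}, where it serves a different purpose. To our knowledge, what is new is reading the resulting sum as a symmetric distribution function and deducing the theorem from that. Section~\ref{earlier} describes the connections with earlier work.

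For completeness we also derive the main application in~\cite{N}.

\begin{Definition}
For $0<\theta<\infty$, the {\bf Chinese Restaurant Process} $CRP(\theta)$ is the random partition of $[n]$ grown from $\{1\}$ as follows. Given the past, $i\ge 2$ opens a block with probability $\theta/(\theta+i-1)$, and enters any given block of size $a$ with probability $a/(\theta+i-1)$. We let $CRP(0)$ be the partition with one block, and $CRP(\infty)$ the partition into singletons.
\end{Definition}

\begin{Theorem}[Nacu]\label{crp}
An exchangeable random partition of $[n]$ has independent increments if and only if it has the law of $CRP(\theta)$ for some $\theta\in[0,\infty]$.
\end{Theorem}

\section{Proof of Theorem~\ref{main}}

Fix the number of blocks $k$, and put $m=n-k$. For $y\in[k]^m$, let $c(y)$ be the composition whose $j$-th part, $1\le j\le k$, is one plus the number of entries of $y$ equal to $j$. Every composition of $n$ into $k$ parts is of this form. Place mass $p(c(y))$ at each $y$, and consider the distribution function
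\[
F(s)=\sum_{y_1\le s_1,\ \ldots,\ y_m\le s_m}p(c(y)),\qquad s\in[k]^m .
\]
A distribution function determines its point masses, so it suffices to find $F$ from the law of $X$. Since $c$ is symmetric in its $m$ arguments, so is $F$, and we may assume $s_1\le\cdots\le s_m$.

Let $x$ be the sequence of $k$ ones and $m$ zeros in which the $i$-th zero has exactly $s_i$ ones to its left. In a partition with increments $x$, the ones open the blocks $A_1,\ldots,A_k$, and the element at the $i$-th zero joins a block $A_{y_i}$ with $y_i\le s_i$. These choices are free, and each $y$ gives a different partition, with block sizes $c(y)$. Therefore
\begin{equation}\label{key}
F(s)=P(X=x),
\end{equation}
which proves the theorem. \qed

\medskip

The case $m=0$ is included, with $[k]^0$ a single point. The fact used about distribution functions is the usual inclusion--exclusion formula
\begin{equation}\label{ie}
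p(c(y))=\sum_{\varepsilon\in\{0,1\}^m}(-1)^{\varepsilon_1+\cdots+\varepsilon_m}F(y-\varepsilon),
\end{equation}
where $F=0$ at points with a zero coordinate. To check it, expand
\[
{\bf 1}\{z=y\}=\prod_{i=1}^m\bigl({\bf 1}\{z_i\le y_i\}-{\bf 1}\{z_i\le y_i-1\}\bigr),
\]
multiply by $p(c(z))$, and sum over $z\in[k]^m$.

For example, when $n=4$ and $k=2$, the grid is a $2\times2$ square, and~(\ref{key}) reads
\begin{align*}
P(X=1001)&=F(1,1)=p(3,1),\\
P(X=1010)&=F(1,2)=p(3,1)+p(2,2),\\
P(X=1100)&=F(2,2)=p(3,1)+2p(2,2)+p(1,3).
\end{align*}

Nacu computes $p$ by a recursion, and remarks that the possible laws of the increments are described by linear inequalities. Collecting terms in~(\ref{ie}) gives both $p$ and the inequalities in closed form. For a composition $d=(d_1,\ldots,d_k)$, write $x(d)$ for the binary word $1\,0^{d_1-1}\cdots1\,0^{d_k-1}$. Each binary word beginning with $1$ equals $x(d)$ for exactly one $d$.

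\begin{Proposition}\label{inv}
Let $X$ be any random element of $\{0,1\}^n$ with $X_1=1$, and put $q(d)=P(X=x(d))$. For each composition $b=(b_1,\ldots,b_k)$ of $n$, define
\[
\hat q(b)=\sum_{e}\ q(b_1-e_1+e_2,\ \ldots,\ b_k-e_k+e_{k+1})\prod_{j=2}^k(-1)^{e_j}\binom{b_j-1}{e_j},
\]
where $e_1=e_{k+1}=0$ and the sum is over $0\le e_j\le b_j-1$ for $2\le j\le k$. Then $X$ is distributed as the increments of a partially exchangeable partition of $[n]$ if and only if $\hat q(b)\ge0$ for all $b$. In that case the partition has $p=\hat q$.
\end{Proposition}

\begin{proof}
Fix $k$ and $m=n-k$. Put $G(s)=q(c(s))$ for $s\in[k]^m$, and $G=0$ at points with a zero coordinate. For $y\in[k]^m$ we have
\begin{equation}\label{diff}
\hat q(c(y))=\sum_{\varepsilon\in\{0,1\}^m}(-1)^{\varepsilon_1+\cdots+\varepsilon_m}G(y-\varepsilon).
\end{equation}
Indeed, let $b=c(y)$, and group the terms by the number $e_j$ of entries of $y$ lowered from $j$ to $j-1$. Terms with $e_1>0$ vanish. Each remaining group has $\prod_j\binom{b_j-1}{e_j}$ terms, and in each of them the $j$-th part of $c(y-\varepsilon)$ is $b_j-e_j+e_{j+1}$.

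The sequence $x$ in~(\ref{key}) is $x(c(s))$. So if $X$ comes from a partially exchangeable partition, then $F=G$ at nondecreasing $s$, and by symmetry everywhere. Comparing~(\ref{ie}) with~(\ref{diff}) gives $\hat q=p\ge0$.

Conversely, suppose $\hat q\ge0$, and give each partition with block sizes $b$ the weight $\hat q(b)$. Let $s$ be nondecreasing. By the listing in the proof of Theorem~\ref{main}, the partitions with increments $x(c(s))$ have total weight $\sum_{y\le s}\hat q(c(y))$, the inequality being coordinatewise. By~(\ref{diff}), this sum telescopes in each coordinate to $G(s)=q(c(s))$. Thus, for every $d$, the partitions with increments $x(d)$ have total weight $q(d)$. The weights therefore sum to one, and define a partially exchangeable law with the required increments.
\end{proof}

\section{The Case of Independent Increments}

The deduction of Theorem~\ref{crp} is Nacu's~\cite[Section 3]{N}. In our notation, it uses the one-dimensional case of~(\ref{key}).

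\begin{proof}
In $CRP(\theta)$ the chance that $i$ opens a block does not depend on the past, so the increments are independent. For $0<\theta<\infty$, multiplying the successive probabilities gives
\[
p(b_1,\ldots,b_k)=\frac{\theta^k\prod_{j=1}^k(b_j-1)!}{\theta(\theta+1)\cdots(\theta+n-1)} .
\]
Hence $CRP(\theta)$ is exchangeable, as it plainly is for $\theta=0$ and $\theta=\infty$.

Now let $\Pi_n$ be exchangeable with independent increments. We may assume $n\ge2$. Put $u_i=P(X_i=1)$. If $u_2=0$, then $1$ and $2$ almost surely share a block. By exchangeability so does every pair, and $\Pi_n$ is $CRP(0)$.

Suppose $u_2>0$, and let $3\le i\le n$. The restriction of $\Pi_n$ to $[i]$ is exchangeable, with increments $X_1,\ldots,X_i$. Apply~(\ref{key}) to it with $k=i-1$ and $m=1$. The $i-1$ point masses are equal by the symmetry of $p$, so $F(i-1)=(i-1)F(1)$. By independence, this says
\[
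u_2\cdots u_{i-1}(1-u_i)=(i-1)(1-u_2)\,u_3\cdots u_i .
\]
If the product $u_3\cdots u_{i-1}$, which is empty for $i=3$, is positive, we cancel it and obtain
\[
u_i=\frac{u_2}{u_2+(i-1)(1-u_2)}>0 .
\]
By induction this holds for all $3\le i\le n$. So the increments have the same law as those of $CRP(\theta)$ with $\theta=u_2/(1-u_2)\in(0,\infty]$, and Theorem~\ref{main} applies.
\end{proof}

\section{Connections with Earlier Proofs}\label{earlier}

After proving Theorem~\ref{main}, Nacu~\cite[Proposition 5]{N} evaluates the entries of his triangular matrix by assigning the non-minimal elements to blocks already opened, as we did above. He finds that the sum of $\prod_j t_j^{|A_j|-1}$ over the partitions with increments $x(d)$ is
\[
t_1^{d_1-1}(t_1+t_2)^{d_2-1}\cdots(t_1+\cdots+t_k)^{d_k-1}.
\]
Replacing each monomial $\prod_j t_j^{b_j-1}$ by $p(b)$ turns this identity into~(\ref{key}). The identity plays no part in his proof of the theorem.

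A random partition of the positive integers is called partially exchangeable if all its restrictions to the sets $[n]$ are. Pitman~\cite{P1} represents the law of such a partition through the limiting frequencies of its blocks. His argument exploits the exchangeability of the non-minimal elements, which appears here as the symmetry of $F$. Griffiths and Span\`o~\cite[Section 2.1]{GS} use the frequencies to recover Nacu's identity, with $t_j$ the frequency of the $j$-th block.

Gnedin~\cite[Proposition 5]{G} proves uniqueness for the wider class of constrained exchangeable partitions of the positive integers. He expresses the probabilities as moments of the frequencies, writes each frequency as a difference of two cumulative frequencies, and expands by the binomial theorem. The formula in Proposition~\ref{inv} is the finite counterpart of that expansion. His argument starts from an infinite partition, whereas Theorem~\ref{main} does not assume that $\Pi_n$ extends beyond $[n]$. Uniqueness for partially exchangeable partitions of the positive integers follows by applying Theorem~\ref{main} to every restriction.

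\end{document}
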